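# SEES: Almost Global Extremum Seeking for Smooth Convex Maps without Dither Signals or Recorded Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multivariable extremum seeking algorithms usually obtain gradient information from probing signals, search schedules, or recorded data. We show that, for static maps, none of these is necessary. We present a Self-Excited Extremum Seeking (SEES) algorithm, a time-invariant differential equation with $3n+2$ states whose only input is the current cost. Its tuning requires only a Lipschitz constant of the gradient. For convex costs with compact sublevel sets, it converges to the exact set of minimizers from almost every initial state. Under local strong convexity, the state error is $O(t^{-1}\log^2 t)$. The exponent is optimal: for almost every location of the minimizer and almost every initial state, no data-free time-invariant controller with locally Lipschitz derivatives settles there with integrable state error. A damped version solves constrained convex problems to any prescribed accuracy from almost every initial state. For costs with bounded gradient, independent uniform sensor noise lets this version track a slow drift from every initial state, with a penalty logarithmic in the inverse noise level.

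**Keywords:** Extremum seeking, persistence of excitation, almost global stability.

## 1. INTRODUCTION

An extremum seeking (ES) controller minimizes an unknown function from measurements of its value. A constant input reveals nothing about the gradient, so classic ES adds a persistent dither (Krstić and Wang, 2000). Building on concurrent learning (Chowdhary and Johnson, 2010), Poveda et al. (2019) replaced the dither by recorded data. Their Data-Enabled ES (DEES) algorithms need a basis that approximates the cost over the whole feasible set, and at least as many recorded points as basis functions. Their result concerns convergence to a neighborhood of the minimizers. It raises a basic question: must a feedback law be supplied with excitation at all, whether past or present?

Dither-free schemes for one input include those of Hunnekens et al. (2014) and Efimov and Fridman (2025); see also the self-perturbing design of Salsbury et al. (2020). The multivariable sliding-mode scheme of Aminde et al. (2026) follows a periodic schedule of directions, keeps moving, and reaches a neighborhood of the optimizer. Exact convergence has been obtained by modulating an externally generated oscillation (Haring and Johansen, 2017; Grushkovskaya et al., 2018; Suttner, 2019; Abdelgalil and Taha, 2020; Yilmaz et al., 2024), and, almost globally, by a hybrid direct search (Melis et al., 2019). Wang et al. (2016) let the measured cost drive the dither amplitude, but that loop can stop at a non-optimal point (Atta and Guay, 2019).

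In this paper, we answer the question by designing a loop that can rest at any input, but whose rest points are unstable wherever the gradient is nonzero. The resulting oscillation draws its energy from the decrease of the cost, so it must die out. This gives exact, almost global convergence for smooth convex costs with compact sublevel sets, with no small parameter to tune (Theorem 9). Under local strong convexity, the settling rate of the state is optimal up to logarithms among controllers of the same regularity (Theorem 11). We are not aware of an earlier differentiable, time-invariant, multivariable ES law that achieves exact convergence without a probing generator or data.

Selecting a rest point by destabilizing the others is an idea that goes back to Ashby (1952). Our proofs use port-Hamiltonian energy balances (van der Schaft, 2017), the avoidance of unstable equilibria (Lee et al., 2016), the two-trajectory argument of Jin et al. (2017), and volume estimates in the spirit of Rantzer (2001). The main difficulty is that, in the exact design, a solution might drift forever along a continuum of unstable equilibria, which the stable manifold theorem does not exclude.

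Section 2 collects notation. Section 3 presents the algorithm and the main results. Section 4 treats constraints, noise and drift, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATION

We write $\partial F$ for a Jacobian, $\mathbb B$ for the closed unit ball, and $\mathrm{vol}$ for Lebesgue measure. "Null" and "almost every" refer to this measure. A map is $\mathcal C^{1,1}$ if its derivative is locally Lipschitz. The positive constants $c,C$ may change from line to line.

The flow $\varphi_t$ of a $\mathcal C^1$ vector field $F$ is injective and satisfies Liouville's formula

$$\det\partial\varphi_t(\zeta)=\exp\int_0^t \operatorname{tr}\partial F(\varphi_s(\zeta))\,ds. \tag{1}$$

In particular, preimages of null sets under $\varphi_t$ are null.

Suppose that no eigenvalue of a real matrix $J$ has real part $\alpha$. Let $\mathcal X_+$ and $\mathcal X_-$ be its invariant subspaces for the eigenvalues to the right and to the left of $\alpha$. By Lyapunov's theorem, there are positive definite quadratic forms $Q_\pm$ on $\mathcal X_\pm$ such that, for each $k>0$, the form $Q=kQ_+-Q_-$ satisfies

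$$\tfrac{d}{dt}Q(\Delta)\ge 2\alpha Q(\Delta)+c|\Delta|^2\quad\text{along }\dot\Delta=J\Delta. \tag{2}$$

With a smaller $c$, this persists under small time-varying perturbations of $J$.

## 3. SELF-EXCITED EXTREMUM SEEKING

We seek to minimize an unknown $f:\mathbb R^n\to\mathbb R$ from the signal $y(t)=f(x(t))$.

**Assumption 1.** The function $f$ is bounded below, and $\nabla f$ is globally Lipschitz with a known constant $L$.

### 3.1 Feedback Structure

Let $m=n+1$, $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^m$ and $\Omega=\operatorname{diag}(1,\dots,m)$. Let $E\in\mathbb R^{n\times m}$ be a matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$, and denote its columns by $e_j$. Fix a gain $a>0$ with $6La^2\le1$ and a damping $\nu\in[0,1)$. Define

$$S=\begin{bmatrix}0&-\Omega\\ \Omega&0\end{bmatrix},\qquad b=\frac1{\sqrt m}\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad H=a\begin{bmatrix}0&E\Omega^{-1}\end{bmatrix}.$$

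Then $|b|=1$, $HS=a[E\ \ 0]$, $Hb=0$ and $\|H\|,\|HS\|\le a$. For $v\in\mathbb R^{2m}$, let $v_\perp=v-(b^\top v)b$ and

$$W(v)=\tfrac12|v_\perp|^2+\tfrac14\log\cosh(2b^\top v),\qquad \nabla W(v)=v_\perp+\tfrac12\tanh(2b^\top v)\,b.$$

The SEES algorithm has state $\zeta=(x,\xi)\in\mathbb R^{3n+2}$ and dynamics

$$\dot\xi=(S-\rho I)w,\qquad \dot x=\frac{H(S-\rho I)w}{1+b^\top w}, \tag{3}$$

where

$$v=\xi+by,\qquad w=\nabla W(v),\qquad \rho=\nu+|w|.$$

Since $|b^\top w|\le1/2$, system (3) has the form $\dot\zeta=G(v)$ with $G\in\mathcal C^{1,1}$. Its equilibria are the states with $v=0$. On bounded sets, $|w|$ and $|v|$ are comparable.

**Remark 2.** The state $\xi$ is a bank of $n+1$ damped resonators driven by the cost. Informally, closing the loop gives resonator $j$ a growth rate proportional to $e_j^\top\nabla f$, and its oscillation pushes $x$ along $-e_j$. Since $\sum_je_j=0$, some rate is positive unless $\nabla f=0$. The controller sustains no oscillation of its own: Lemma 3 shows that $\dot\zeta\to0$ when $y$ is constant. □

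### 3.2 Dissipation

Define

$$z=x-H\xi,\qquad V=f(z)+W(v).$$

The map $\zeta\mapsto(z,v)$ is a homeomorphism, with inverse $x=z+Hv$, $\xi=v-bf(x)$.

**Lemma 3.** Under Assumption 1, every solution satisfies

$$\dot V\le-\tfrac12(\nu+|w|)|w|^2,\qquad |x-z|\le a|w|,\qquad |\dot z|\le2a(1+\rho)|w|^2. \tag{4}$$

Every solution exists for all $t\ge0$, with $v\to0$ and $\int_0^\infty|v|^3<\infty$. If $\nu>0$, every solution converges. □

*Proof:* Let $\beta=b^\top w$. From (3), $\dot z=-\beta\dot x$ and $|\dot x|\le2a(1+\rho)|w|$. Since $\xi-w$ is parallel to $b$, we have $x-z=Hw$. This proves the last two bounds in (4). As $S$ is skew-symmetric and $\dot v=\dot\xi+b\nabla f(x)^\top\dot x$,

$$\dot V=-\rho|w|^2+\beta\,(\nabla f(x)-\nabla f(z))^\top\dot x .$$

Because $|\beta|\le\min\{|w|,1/2\}$, the last term is at most

$$2La^2(1+\rho)|\beta||w|^2\le3La^2\rho|w|^2\le\tfrac12\rho|w|^2 .$$

This proves (4).

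Consequently $v$ and $f(z)$ are bounded, solutions are complete, and $\int|v|^3<\infty$. The inequality $|\nabla f(z)|^2\le2L(f(z)-\inf f)$ shows that $\nabla f(x)$, and hence $\dot v$, is bounded. Barbalat's lemma gives $v\to0$. If $\nu>0$, then $\int|w|^2<\infty$, so $z$ converges, and therefore $\zeta$ converges. ■

### 3.3 Instability of Non-Optimal Rest Points

At an equilibrium with $\nabla f(x)=\gamma$, the closed-loop Jacobian is

$$J(\gamma)=\partial G(0)\begin{bmatrix}b\gamma^\top&I\end{bmatrix},\qquad \partial G(0)=\begin{bmatrix}HA\\A\end{bmatrix},\qquad A=S-\nu I.$$

The change of variables $(x,\xi)\mapsto(x-H\xi,\ \xi+b\gamma^\top x)$ turns $J(\gamma)$ into $\operatorname{diag}(0,M(\gamma))$, where $M(\gamma)=A+b\gamma^\top HA$. This change and its inverse are bounded for bounded $\gamma$.

**Lemma 4.** There is $c_n>0$, depending only on $n$, such that each $J(\gamma)$ has an eigenvalue with real part at least $\min\{1,c_na|\gamma|\}-\nu$. If $\nu=0$, then $\operatorname{tr}J(\gamma)=0$. □

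*Proof:* Let $g=aE^\top\gamma/\sqrt m$, so that $\sum_jg_j=0$ and $|g|=a|\gamma|/\sqrt m$. Put $\mu=\lambda+\nu$. Since $Hb=0$,

$$\gamma^\top HA(\lambda I-A)^{-1}b=\lambda\gamma^\top H(\mu I-S)^{-1}b=\lambda\sum_j\frac{g_j}{\mu^2+j^2}.$$

Hence $\det(\lambda I-M(\gamma))$ equals

$$P(\mu)=\prod_j(\mu^2+j^2)-(\mu-\nu)R(\mu),\qquad R(\mu)=\sum_jg_j\prod_{k\ne j}(\mu^2+k^2).$$

The polynomial $R$ is even, and its degree is at most $2m-4$ because $\sum_j g_j=0$. The roots $\mu_l$ of $P$ therefore satisfy

$$\sum_l\mu_l=0,\qquad \sum_l\mu_l^2=-2\sum_jj^2.$$

The first identity gives the claim on the trace. It also gives $\alpha:=\max_l\operatorname{Re}\mu_l\ge0$ and $|\operatorname{Re}\mu_l|\le2m\alpha$.

If $\alpha\ge1$ we are done. Otherwise, the second identity bounds all the roots by a constant depending only on $n$. The coefficients of $P$ are then within $C\alpha$ of those of $\prod_l(\mu-\mathrm i\operatorname{Im}\mu_l)$. The latter polynomial is even, since the $2m$ roots of $P$ are closed under conjugation. Thus the odd part $-\mu R(\mu)$ of $P$ has coefficients at most $C\alpha$ in modulus. Evaluating at $\mu=\mathrm ij$ gives $|g_j|\le C\alpha$. ■

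Set $\kappa=2/(c_na)$. Then $J(\gamma)$ has an eigenvalue with positive real part whenever $\gamma\ne0$ and $|\gamma|\ge\kappa\nu$. We need a uniform version of this instability. Let $u=\partial G(0)b$.

**Lemma 5.** For each $\Gamma>0$ there are $c,C>0$ with the following property. For every $\gamma\ne0$ with $\kappa\nu\le|\gamma|\le\Gamma$, there are a quadratic form $Q$, a vector $\Delta_0$ and a number $\alpha\ge c|\gamma|$ such that $\|Q\|,|\Delta_0|\le C$, $Q(\Delta_0)\ge1$, and

$$\tfrac d{dt}Q(\Delta)\ge2\alpha Q(\Delta)\quad\text{whenever}\quad|\dot\Delta-J(\gamma)\Delta|\le c|\gamma||\Delta|. \tag{5}$$

If $\nu>0$, one can take $\Delta_0=\int_0^1e^{sJ(\gamma)}u\,ds$. □

*Proof:* *Step 1: $\gamma$ bounded away from zero.* Fix $\gamma$, take $\alpha>0$ smaller than every positive real part of an eigenvalue of $J(\gamma)$, and apply (2).

We claim that $u\notin\mathcal X_-$. Otherwise, a left eigenvector of an unstable eigenvalue would annihilate $u$. Since $J(\gamma)=J(0)+u[\gamma^\top\ \ 0]$, this eigenvalue would belong to $J(0)$, whose eigenvalues are $0$ and $-\nu\pm\mathrm ij$. This is impossible.

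The matrix $\int_0^1e^{sJ(\gamma)}ds$ preserves $\mathcal X_\pm$ and is invertible on $\mathcal X_+$. So the stated $\Delta_0$ is not in $\mathcal X_-$, and a large $k$ in (2) gives $Q(\Delta_0)\ge2$. The same $Q$ and $\alpha$ work for nearby $\gamma$, and a finite cover gives uniform constants. This settles the case $\nu>0$.

*Step 2: $\nu=0$ and $\gamma$ small.* The matrix $M(0)=S$ has simple eigenvalues. Hence $J(\gamma)=T\operatorname{diag}(\lambda_l)T^{-1}$ with $T$ and $T^{-1}$ uniformly bounded. By Lemma 4, $\alpha_*:=\max_l\operatorname{Re}\lambda_l\ge c|\gamma|$. There are only $3n+2$ eigenvalues, so some $\alpha\in[\alpha_*/2,\alpha_*)$ is at distance at least $c\alpha_*$ from all their real parts. Along $\dot\Delta=J(\gamma)\Delta$, the form

$$Q(\Delta)=\sum_l\operatorname{sign}(\operatorname{Re}\lambda_l-\alpha)\,|(T^{-1}\Delta)_l|^2$$

has derivative at least $2\alpha Q+c|\gamma||\Delta|^2$. This gives (5). For $\Delta_0$, take a real vector of norm $\|T\|$ in the invariant subspace of the eigenvalues to the right of $\alpha$. ■

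Fix a compact set $X\subset\mathbb R^n$ and $r_0>0$. Let $Z(\varepsilon,\tau)$ be the compact set of initial states such that

$$x(0)\in X,\qquad|\nabla f(x(0))|\ge\varepsilon,\qquad |v(t)|+|x(t)-x(0)|\le r_0\varepsilon\ \ \text{on }[0,\tau].$$

These states remain nearly at rest although the gradient is not small.

**Lemma 6.** Suppose that Assumption 1 holds.

(i) For each compact $X$ there are $r_0,c,C>0$ such that, for all $\tau\ge0$ and all $\varepsilon>0$ with $\varepsilon\ge\kappa\nu$,
$$\mathrm{vol}\,Z(\varepsilon,\tau)\le C\varepsilon^{-n}e^{-c\varepsilon\tau}.$$

(ii) Let $\nu=0$ and let $\mathcal K$ be compact and forward invariant. If all solutions from a measurable set $U\subset\mathcal K$ satisfy $\int_0^t|v|\le I$, then $\mathrm{vol}\,U\le e^{CI}\,\mathrm{vol}\,\varphi_t(U)$, with $C$ independent of $U$, $t$ and $I$. □

*Proof:* (i) Let $\Gamma=\max_X|\nabla f|$. We may assume $\varepsilon\le\Gamma$. Cover $X$ by at most $C\varepsilon^{-n}$ closed cells of diameter at most $r_0\varepsilon$. Consider a cell containing the $x$-component $\bar x$ of a point of $Z(\varepsilon,\tau)$, and let $\gamma=\nabla f(\bar x)$.

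Two solutions that start in $Z(\varepsilon,\tau)$ over this cell satisfy $|v_i|,|x_i-\bar x|\le2r_0|\gamma|$ on $[0,\tau]$. For small $r_0$, their difference $\Delta$ obeys

$$\dot\Delta=\big(\partial G(0)+O(r_0|\gamma|)\big)(v_1-v_2)=\big(J(\gamma)+O(r_0|\gamma|)\big)\Delta,$$

so (5) applies. If $\Delta(0)=s\Delta_0$, then $s^2e^{2\alpha\tau}\le Q(\Delta(\tau))\le C$. Thus each line parallel to $\Delta_0$ meets this part of $Z(\varepsilon,\tau)$ in a set of diameter at most $Ce^{-c\varepsilon\tau}$. All these sets lie in a fixed bounded region. Fubini's theorem and summation over the cells give (i).

(ii) The closed-loop Jacobian is $\partial G(v)[b\nabla f(x)^\top\ \ I]=J(\nabla f(x))+O(|v|)$ on $\mathcal K$. By Lemma 4, its trace is $O(|v|)$. Now apply (1). ■

### 3.4 Motion Near a Minimizer

The rate estimate requires a further hypothesis.

**Assumption 7.** The function $f$ has compact sublevel sets and a unique stationary point $x^*$, and it is strongly convex near $x^*$.

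By translating $x$ and $\xi$, we normalize $x^*=0$ and $f(0)=0$. Where $V$ is small, it is comparable to $|z|^2+|v|^2$ and to $|\zeta|^2$. We call a compact time interval an *$\varepsilon$-stage* of a solution if $\varepsilon^2/4\le V\le\varepsilon^2$ on it.

**Lemma 8.** Let Assumptions 1 and 7 hold, with $\nu=0$. There are $\varepsilon_0\in(0,1)$ and $C>0$ such that $\int|v|^2dt\le C\varepsilon$ over every $\varepsilon$-stage with $\varepsilon\le\varepsilon_0$. □

*Proof:* *Step 1: Expansions.* On an $\varepsilon$-stage with $\varepsilon$ small, (4) gives

$$c\varepsilon\le|z|+|v|\le C\varepsilon,\qquad\int|v|^3dt\le C\varepsilon^2. \tag{6}$$

Write $v=(p,q)$ with $p,q\in\mathbb R^m$. Let $\bar a=a/\sqrt m$ and $g=\bar aE^\top\nabla f(z)$. Then $|g|\le C\varepsilon$, and $|\dot g|\le C|v|^2$ almost everywhere. From $w=v+O(|v|^3)$ and $\dot x=aEp+O(|v|^2)$, we obtain

$$\dot v=Sv+\begin{bmatrix}\mathbf 1\\0\end{bmatrix}g^\top p+O(|v|^2)=Sv+O(\varepsilon|v|),\qquad \dot z=-\bar a(\mathbf 1^\top p)Ep+O(|v|^3). \tag{7}$$

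*Step 2: Removing the oscillatory terms.* Define

$$\mathcal E_j=\frac{p_j^2+q_j^2}2,\qquad B_{jj}=\frac{p_jq_j}{2j},\qquad B_{jk}=\frac{jq_jp_k-kp_jq_k}{j^2-k^2}\quad(j\ne k).$$

With $\delta_{jk}$ the Kronecker symbol, (7) gives

$$\dot{\mathcal E}_j=p_j\,g^\top p+O(|v|^3),\qquad \dot B_{jk}=p_jp_k-\delta_{jk}\mathcal E_j+O(\varepsilon|v|^2).$$

Hence, for $t_1<t_2$ in the stage,

$$z(t_2)-z(t_1)=-\bar a\sum_je_j\int_{t_1}^{t_2}\mathcal E_j+O\Big(\varepsilon^2+\varepsilon\int_{t_1}^{t_2}|v|^2\Big). \tag{8}$$

Moreover,

$$\frac d{dt}\Big(\sum_jg_j\mathcal E_j-\sum_{j,k}g_jg_kB_{jk}\Big)=\sum_jg_j^2\mathcal E_j+O(\varepsilon|v|^3+\varepsilon^3|v|^2).$$

The expression in parentheses is $O(\varepsilon^3)$. Integrating over the stage and using (6),

$$\int\sum_jg_j^2\mathcal E_j\,dt\le C\varepsilon^3\Big(1+\int|v|^2dt\Big). \tag{9}$$

*Step 3: Compactness.* The claim is trivial at equilibria, and on other solutions $v$ never vanishes. Introduce the time $s$ by $ds=|v|^2dt/(2\varepsilon)$, and let $\ell$ be the length of the stage in this time. The weights $\lambda_j=2\mathcal E_j/|v|^2$ are nonnegative and sum to one. By (6) and (9),

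$$\int_0^\ell\Big(\sum_j\lambda_j\frac{g_j^2}{\varepsilon^2}+\frac{|v|}\varepsilon\Big)ds\le C(1+\varepsilon\ell).$$

If the lemma fails, there are stages with $\varepsilon\to0$ and $\ell\to\infty$. We can then select in each stage a unit $s$-interval so that the integrals over these intervals tend to zero.

On these intervals, $z/\varepsilon$ and $\nabla f(z)/\varepsilon$ are uniformly bounded and uniformly Lipschitz in $s$. Along a subsequence they converge uniformly to functions $\bar z$ and $\bar\gamma$, and $\lambda$ converges weakly-$*$ to a vector of weights $\bar\lambda$. By (6), (8) and the choice of the intervals, almost everywhere

$$|\bar z|\ge c,\qquad \bar z'=-\bar aE\bar\lambda,\qquad \bar\lambda_j(e_j^\top\bar\gamma)^2=0 .$$

Strong monotonicity of $\nabla f$, with some modulus $\mu>0$, passes to the limit. It yields $\bar\gamma^\top\bar z\ge\mu|\bar z|^2$ and, through difference quotients, $(\bar\gamma')^\top\bar z'\ge\mu|\bar z'|^2$.

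A Lipschitz function has zero derivative almost everywhere on its zero set. Thus $\bar\lambda_je_j^\top\bar\gamma'=0$ for all $j$, so $(\bar\gamma')^\top\bar z'=0$ and $\bar z'=0$. Since $\ker E$ is spanned by $\mathbf 1$, every $\bar\lambda_j$ equals $1/m$. Then $E^\top\bar\gamma=0$, so $\bar\gamma=0$ and $\bar z=0$. This contradicts $|\bar z|\ge c$. ■

### 3.5 Main Result

**Theorem 9.** (Convergence of SEES) Suppose that Assumption 1 holds and $6La^2\le1$.

(a) If $\nu\in(0,1)$, every solution of (3) converges. For almost every initial state, its limit satisfies $|\nabla f(x_\infty)|\le\kappa\nu$.

(b) If $\nu=0$ and $f$ has compact sublevel sets, then $f(x(t))$ converges to a critical value of $f$ for almost every initial state. If, in addition, every stationary point is a global minimizer, as holds for convex $f$, then the set
$$\mathcal A_0=\operatorname{argmin}f\times\{-b\min f\}$$
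is Lyapunov stable and attracts almost every initial state.

(c) If $\nu=0$ and Assumption 7 holds, then $\mathcal A_0$ is a single point $\zeta^*$ and, for almost every initial state,
$$|\zeta(t)-\zeta^*|=O\Big(\frac{\log^2t}{t}\Big),\qquad f(x(t))-\min f=O\Big(\frac{\log^4t}{t^2}\Big).$$
The implied constants depend on the initial state. □

*Proof:* (a) Convergence follows from Lemma 3. Suppose $|\nabla f(x_\infty)|>\kappa\nu$. Then there are integers $k$ and $t$ such that $\zeta(t)\in\bigcap_\tau Z(\kappa\nu,\tau)$, with $X=k\mathbb B$. This intersection is null by Lemma 6(i). The initial states concerned therefore lie in a countable union of null sets.

(b) Let $\mathcal K$ be a sublevel set of $V$, which is compact and forward invariant, and let $X$ be its $x$-projection. Fix $\varepsilon>0$, and consider a solution in $\mathcal K$ with $\liminf|\nabla f(x(t))|>\varepsilon$. Since $\int_0^\infty|v|^3<\infty$, Hölder's inequality gives, as $k\to\infty$,

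$$\int_0^{2k^3}|v|=o(k^2),\qquad\int_{k^3}^{2k^3}|v|^2=o(k).$$

Hence $\int|v|^2=o(1)$ on one of the $k$ intervals $[jk^2,(j+1)k^2]$, $k\le j<2k$. By (4) and $v\to0$, the input $x$ moves by $o(1)$ on that interval. So, for any fixed $\eta>0$ and all large $k$, the initial state belongs to

$$U_k=\bigcup_{j=k}^{2k-1}\Big\{\zeta\in\mathcal K:\ \varphi_{jk^2}(\zeta)\in Z(\varepsilon,k^2),\ \int_0^{2k^3}|v|\le\eta k^2\Big\}.$$

By Lemma 6, $\mathrm{vol}\,U_k\le Ck\varepsilon^{-n}e^{(C\eta-c\varepsilon)k^2}$. This is summable for small $\eta$, so the initial states under consideration form a null set. Taking countably many $\varepsilon$ and $\mathcal K$, we obtain $\liminf|\nabla f(x(t))|=0$ for almost every initial state.

For such a state, $x(t)$ accumulates at a stationary point. Since $V$ is monotone and $v\to0$, both $V$ and $f(x(t))$ converge to the value of $f$ at that point. Finally, $\mathcal A_0$ is the set of minimizers of the proper, nonincreasing function $V$. It is therefore stable, and it attracts every solution along which $V\to\min f$.

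(c) By (b), and since preimages of null sets are null, it suffices to consider initial states in $\mathcal K=\{V\le\varepsilon_1^2\}$, where $\varepsilon_k=2^{-k}\varepsilon_0$. Let $X$ be the $x$-projection of $\mathcal K$, and let $t_k\le\infty$ be the first time at which $V\le\varepsilon_k^2$. Given $\Lambda>0$, let $U_k$ now be the set of initial states for which $k$ is the first index with

$$t_{k+1}-t_k>\Lambda k^2/\varepsilon_k.$$

*Step 1: Volume contraction.* For a solution from $U_k$, the interval $I_k=[t_k,t_k+\Lambda k^2/\varepsilon_k]$ is an $\varepsilon_k$-stage. It ends no later than $T_k=2\Lambda k^2/\varepsilon_k$. By Lemma 8 and the Cauchy–Schwarz inequality, the integral of $|v|$ from time zero to the end of $I_k$ is at most

$$\sum_{i\le k}\big(\Lambda i^2\varepsilon_i^{-1}\cdot C\varepsilon_i\big)^{1/2}\le C\sqrt\Lambda\,k^2. \tag{10}$$

*Step 2: A long interval near rest.* Divide $I_k$ into $N$ equal parts, and suppose $\Lambda\ge4N$. Each part has length at least $4/\varepsilon_k$. By Lemma 8, one of them has $\int|v|^2\le C\varepsilon_k/N$. By (7), $\frac d{dt}|v|^2\ge-C\varepsilon_k|v|^2$. Hence, for $t$ in the first three quarters of this part,

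$$|v(t)|^2\le C\varepsilon_k\int_t^{t+1/\varepsilon_k}|v|^2\le C\varepsilon_k^2/N .$$

By (4), $x$ varies there by at most $C\varepsilon_k/\sqrt N$. For large $N$, (6) and strong convexity give $|\nabla f(x)|\ge c_0\varepsilon_k$ there, with $c_0$ independent of $N$.

Fix $N$ sufficiently large, independently of $k$ and $\Lambda$. At an integer time in the first quarter, the state then belongs to $Z\big(c_0\varepsilon_k,\Lambda k^2/(2N\varepsilon_k)\big)$.

*Step 3: Summation.* There are at most $T_k+1$ possible integer times. Lemma 6 and (10) give

$$\mathrm{vol}\,U_k\le C(T_k+1)\,\varepsilon_k^{-n}\exp\big(C\sqrt\Lambda\,k^2-c\Lambda k^2\big).$$

Thus $\sum_k\mathrm{vol}\,U_k\to0$ as $\Lambda\to\infty$. For almost every initial state there is consequently a $\Lambda$ such that $t_{k+1}\le T_k$ for all $k$. For large $k$ and $t\in[T_k,T_{k+1}]$, we have $|\zeta(t)|\le C\varepsilon_k\le C\Lambda k^2/t$ and $k\le C\log t$. The bound on $f$ follows from Assumption 1. ■

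**Remark 10.** The conclusions hold with probability one when $\zeta(0)$ is drawn from any density, however concentrated. Some exceptional states are unavoidable. If a time-invariant controller has a rest point with input $\bar x$, then this is also a rest point for every cost taking the same value at $\bar x$. □

### 3.6 Optimality of the Rate

Consider any controller without recorded data, of any finite dimension $d$:

$$\dot\zeta=F(\zeta,y),\qquad x=h(\zeta),\qquad F,h\in\mathcal C^{1,1}. \tag{11}$$

**Theorem 11.** Let $f\in\mathcal C^{1,1}$ have a minimizer at the origin, and apply (11) to $y=f(x-\theta)$. The set of pairs $(\theta,\zeta(0))$ for which

$$\zeta(t)\to\zeta_\infty,\qquad h(\zeta_\infty)=\theta,\qquad\int_0^\infty|\zeta(t)-\zeta_\infty|\,dt<\infty$$

is null in $\mathbb R^{n+d}$. □

Theorem 9(c) applies to all translates of a cost with the same controller. Its rate therefore cannot be improved to $O(t^{-1-\eta})$, for any $\eta>0$, by any controller (11).

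*Proof:* *Step 1: Localization.* Adjoin $\dot\theta=0$ to obtain a $\mathcal C^{1,1}$ system $\dot\omega=Y(\omega)$ with $\omega=(\theta,\zeta)$. Let $\mathcal N$ be the closed set of its equilibria with $h(\zeta)=\theta$. Since $\nabla f(0)=0$, we have $\partial Y=\operatorname{diag}(0,\partial_\zeta F)$ on $\mathcal N$. Let $\mathcal N_s$ consist of the points of $\mathcal N$ where exactly $s$ eigenvalues have negative real part.

By a countable covering, and since preimages of null sets are null, it suffices to prove the following. Each $\bar\omega\in\mathcal N_s$ is the center of a closed ball $U$ such that the set $\mathcal B$ of states whose solutions stay in $U$ and converge to a point of $\mathcal N_s$ with integrable error is null.

Choose $\alpha<0$ so that no eigenvalue of $\partial Y(\bar\omega)$ has real part in $[\alpha,0)$, and apply (2). Let $\pi$ be the projection onto $\mathcal X_+$ along $\mathcal X_-$. For small $U$, the cone $\{Q\ge0\}$ is forward invariant for differences of solutions in $U$, and for tangent vectors along them. On this cone, $|\Delta|\le C|\pi\Delta|$.

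Points of $\mathcal N$ satisfy $\theta=h(\zeta)$ and $F(\zeta,f(0))=0$, and $\partial_\zeta F$ has rank at least $s$ at $\bar\omega$. For small $U$, the set $\mathcal N\cap U$ thus lies in a $\mathcal C^1$ manifold of dimension $d-s$. As $\dim\mathcal X_+=n+d-s$, the compact set $\pi(\mathcal N\cap U)$ is null in $\mathcal X_+$.

*Step 2: Projected volume does not collapse.* For $\omega\in\mathcal B$, let $\Phi(t)=\partial\varphi_t(\omega)|_{\mathcal X_+}$. We claim that

$$\inf_{t\ge0}|\det\pi\Phi(t)|>0. \tag{12}$$

Let $A_\infty=\partial Y(\omega_\infty)$, and let $\pi'$ be its spectral projection for the eigenvalues to the right of $\alpha$. For small $U$, exactly $s$ eigenvalues lie to the left of $\alpha$, and $\pi'$ is close to $\pi$. Hence $|\Delta|$, $|\pi\Delta|$ and $|\pi'\Delta|$ are comparable on the cone. Because $\omega_\infty\in\mathcal N_s$, the restriction $A_+$ of $A_\infty$ to the range of $\pi'$ has nonnegative trace.

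We have $\dot\Phi=(A_\infty+R(t))\Phi$, where $\|R(t)\|\le C|\omega(t)-\omega_\infty|$ is integrable. The range of $\Phi$ lies in the cone, so $\Theta=\pi'\Phi$ is invertible and $\|\Phi\Theta^{-1}\|\le C$. From $\dot\Theta=(A_++\pi'R\Phi\Theta^{-1})\Theta$ we get

$$\tfrac d{dt}\log|\det\Theta|\ge-C\|R(t)\|.$$

Since $|\det\Theta|$ and $|\det\pi\Phi|$ are comparable, (12) follows.

*Step 3: Contradiction.* Suppose that the Borel set $\mathcal B$ is not null. By Fubini's theorem, it meets some translate of $\mathcal X_+$ in a set of positive measure in that translate. By (12) and Egorov's theorem, this intersection has a subset $\mathcal B'$ of positive measure on which $|\det\pi\Phi(t)|\ge c$ and on which convergence along integer times is uniform.

By cone invariance, $\pi\circ\varphi_t$ is injective on $\mathcal B'$. The change of variables formula bounds the measure of $\pi\varphi_t(\mathcal B')$ from below, uniformly in $t$. But these sets eventually lie in arbitrarily small neighborhoods of the compact null set $\pi(\mathcal N\cap U)$, a contradiction. ■

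## 4. APPLICATION: CONSTRAINTS, NOISE AND DRIFTING COSTS

### 4.1 Optimization over a Compact Convex Set

We return to the constrained problem of Poveda et al. (2019). Let $K$ be compact and convex. By working in its affine hull, we may assume that it has nonempty interior. Let $K'\subset\operatorname{int}K$ be compact and convex. Let $\chi$ be a smooth function, compactly supported in $\operatorname{int}K$, that equals one on $K'+r\mathbb B$ for some $r>0$. We apply the projection $\mathrm P_K(x)$ to the plant and feed (3) with

$$y=\tilde f(x):=\chi(x)f(\mathrm P_K(x))+\tfrac\lambda2\operatorname{dist}(x,K')^2. \tag{13}$$

The plant input is then feasible at all times.

**Corollary 12.** Let $f$ be convex with Lipschitz gradient on $K$, and let $\varepsilon>0$. The parameters of (3) and (13) can be chosen, with $\nu>0$, so that every solution converges and, for almost every initial state,

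$$f(\mathrm P_K(x_\infty))\le\min_Kf+\varepsilon.$$

The choice depends only on $K$, $\varepsilon$, and bounds on $|f|$, $|\nabla f|$ and the Lipschitz constant of $\nabla f$. □

*Proof:* Obtain $K'$ by shrinking $K$ slightly toward an interior point, so that $\min_{K'}f\le\min_Kf+\varepsilon/2$. Choose $\lambda$ with $\lambda r>1+\sup|\nabla(\chi f)|$. The function $\tilde f$ satisfies Assumption 1. Choose $a$ accordingly, and then $\nu$ such that $\kappa\nu\le1$ and $\kappa\nu\operatorname{diam}K\le\varepsilon/2$.

If $|\nabla\tilde f(x)|\le\kappa\nu$, then $\operatorname{dist}(x,K')<r$. Hence $x\in K$ and $\nabla\tilde f(x)=\nabla f(x)+\lambda(x-\mathrm P_{K'}x)$. For $x'\in K'$ we have $(x-\mathrm P_{K'}x)^\top(x-x')\ge0$, so

$$f(x)-f(x')\le\nabla f(x)^\top(x-x')\le\nabla\tilde f(x)^\top(x-x')\le\varepsilon/2 .$$

The result follows from Theorem 9(a). ■

### 4.2 Tracking under Sensor Noise

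Poveda et al. (2019) list slowly varying costs as a possible extension. Let $f(x,t)\ge0$ be $\mathcal C^1$, with spatial gradient $\nabla f$ that is $L$-Lipschitz in $x$, $\delta$-Lipschitz in $t$ and bounded by $\Gamma$. Assume $|\partial_tf|\le\delta$. The controller receives

$$y(t)=f(x(t),t)+d(t)+\sigma N_{\lfloor t\rfloor},\qquad0<\sigma\le\delta\le1/2, \tag{14}$$

where $d$ is a deterministic measurable signal with $|d|\le\delta$, and the $N_k$ are independent and uniform on $[-1,1]$. In this subsection, $v$, $w$ and $V$ are defined using the noise-free cost $f(\cdot,t)$.

**Theorem 13.** In this setting, let $\nu\in(0,1)$ and $6La^2\le1$. For every initial state and every integer $T\ge1$,

$$\sum_{t=0}^{T-1}\Pr\big(|\nabla f(x(t),t)|\ge\kappa\nu\big)\le C\log(1/\sigma)\,\big(1+V(0)+\delta T\big),$$

where $C$ depends only on $n,a,\nu,\Gamma$ and a bound on $|\xi_\perp(0)|$. □

*Proof:* *Step 1: Energy.* For any measured signal, (3) gives

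$$\tfrac d{dt}\tfrac12|\xi_\perp|^2\le\tfrac m2|\xi_\perp|-|\xi_\perp|^3.$$

So $v_\perp=\xi_\perp$ and $w$ are bounded. On the resulting region, $G$ is bounded and Lipschitz, and $V$ has bounded gradient in $\zeta$. Thus $\dot\zeta=G(v)+O(\delta)$, and $w$ is uniformly Lipschitz in time. The computation in Lemma 3 now gives

$$|\dot z|\le C(|w|^2+\delta),\qquad\int_0^T|w|^2\le C(V(0)+\delta T). \tag{15}$$

*Step 2: Escape.* Let $\tau=\lceil C_1\log(1/\sigma)\rceil$. The large constant $C_1$ and a small constant $\eta$ are fixed below. If $\delta\tau\ge\eta$, the theorem is trivial because the sum is at most $T$. Assume therefore that $\delta\tau<\eta$.

Fix an integer $t$ and condition on all $N_k$ with $k\ne t$. This determines $\gamma=\nabla f(x(t),t)$. Suppose $|\gamma|\ge\kappa\nu$. Call a value of $N_t$ *quiet* if $\int_t^{t+\tau}|w|^2\le\eta$. For a quiet value, the Lipschitz bound on $w$ and (15) give $|v|+|x-x(t)|\le C\eta^{1/3}$ throughout $[t,t+\tau]$.

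If two quiet values differ by $s$, the difference of the corresponding solutions satisfies $\Delta(t)=0$ and

$$\dot\Delta=\big(J(\gamma)+O(\eta^{1/3})\big)\Delta+\sigma s\big(u+O(\eta^{1/3})\big)\mathbb 1_{[t,t+1)}.$$

Hence $\Delta(t+1)=\sigma s(\Delta_0+O(\eta^{1/3}))$, with $\Delta_0$ as in Lemma 5. For small $\eta$, that lemma yields

$$\tfrac12\sigma^2s^2e^{2\alpha(\tau-1)}\le Q(\Delta(t+\tau))\le C.$$

A large $C_1$ forces $|s|\le1$. The quiet values therefore have probability at most $1/2$, and

$$\Pr\big(|\nabla f(x(t),t)|\ge\kappa\nu\big)\le\frac2\eta\,\mathbb E\int_t^{t+\tau}|w|^2.$$

Summing over $t<T$, and using (15) on $[0,T+\tau]$ together with $\delta\tau<\eta$, completes the proof. ■

**Remark 14.** The expected long-run fraction of integer times with a large gradient is $O(\delta\log(1/\sigma))$. The noise only seeds an instability that the loop amplifies, which is why its size enters logarithmically. The theorem does not cover disturbances that react to the state. □

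## 5. CONCLUSION

Extremum seeking on static maps requires neither a dither nor recorded data if a null set of initial states is tolerated. For convex costs with Lipschitz gradient and compact sublevel sets, a bank of resonators driven by the cost reaches the exact minimizers. Under local strong convexity, its state settles at a rate that is optimal, up to logarithms, among data-free time-invariant $\mathcal C^{1,1}$ controllers.

The constrained and tracking results hold to a prescribed accuracy, and we have not estimated how the constants grow with $n$. Exact convergence to minimizers on the boundary of the feasible set, and costs generated by dynamical plants, are left open.
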